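# Order-Optimal Budget Feasible Double Auction for Multi-Platform Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several crowdsensing platforms buy data from the same smartphone users, both sides of the market hold private information. We consider $K$ platforms that pool their public budgets and maximize private monotone subadditive valuations, and users with private costs. We propose CFDA, a randomized double auction that is truthful in expectation for all platforms and users. It is individually rational and budget feasible in every realization, and it needs neither a prior nor a large market. Its approximation ratio, measured by proportional fairness against all affordable lotteries, is $O(1+(1-\theta)\ln K)$, where $\theta$ is the crowd factor of the market. When data can be shared, no coalition of platforms can use its own budget to improve all of its members by more than this factor. We prove that this order is optimal over the markets with crowd factor at least $\theta$, even for public additive valuations. CFDA is not computationally efficient. For the quality of sensing valuation with known qualities and shared data, we give a second mechanism based on concave programming. Its ratio approaches $\frac{e(2e-1)}{e-1}\approx7.02$ as the costs become small relative to the average budget.**

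***Index Terms*—Mobile crowdsensing, double auction, budget feasible mechanism, crowd factor, proportional fairness.**

## I. INTRODUCTION

A smartphone that records noise or traffic can be useful to a city authority, a navigation service and a research group at once. Each of them has a budget and its own view of which measurements matter. If they buy separately, they may pay several times for one reading, or miss a reading that they could afford only together. If they buy jointly, each is tempted to hide its interest in the data that the others will pay for anyway.

Budget feasible mechanisms [2] address the case of one buyer with a known valuation. Song, Shah-Mansouri, and Wong [1] designed such a mechanism, ABSee, for a valuation based on quality of sensing. They introduced the *crowd factor*, which is close to one when no single user matters much, and used it to decide how much of the budget to commit. The first problem they left open is to design a double auction for several platforms.

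Two obstacles appear in that problem. First, a platform that maximizes its valuation within a budget has no use for a refund, so money cannot make it reveal its valuation. Second, a user on whom some platform depends is a monopolist, and the rents of many monopolists can exceed the budget. The broker must therefore adapt its spending to the market, while all of its knowledge about the market comes from strategic reports.

In this paper, we determine the best approximation ratio of such a double auction up to an absolute constant. Throughout, budgets are public and pooled, the broker may withhold data, truthfulness is in expectation, and the benchmark may randomize. We make the following contributions.

- *Double auction*: We propose the Crowd Factor Double Auction (CFDA) for private monotone subadditive valuations. It is truthful on both sides, and it is individually rational and budget feasible in every realization. It covers shared data, exclusive data, and any other restriction on the assignment that is closed under taking subsets.
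- *Approximation ratio*: Let $R\le K$ be a public cap on the cost of a user, in units of the average budget. The choice $R=K$ is no restriction. The proportional fairness ratio of CFDA is $O(1+(1-\theta)\ln(1+R))$, where the crowd factor $\theta$ is not known in advance. With shared data, the outcome is in the approximate core with the same factor.
- *Lower bound*: No mechanism achieves a better order, for any $K$, $R$ and $\theta<1$, even with public additive valuations. Hence private subadditive valuations cost only a constant factor.
- *Quality of sensing*: CFDA optimizes over exponentially many allocations, and its constants are large. For the valuation of [1] with private task weights, known qualities and shared data, we give a mechanism that solves at most $K+N+1$ concave programs for $N$ users. Its ratio tends to about $7.02$ as $R\to0$.

Section II reviews earlier work, and Section III gives the model. Section IV describes CFDA, which we analyze in Section V. Section VI contains the lower bound and the second mechanism. Section VII concludes.

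## II. RELATED WORK

Singer [2] gave a constant ratio for one buyer with a submodular valuation, and Chen *et al.* [3] improved it. Han and Lu [4] recently obtained $3.796$ with a logarithmic potential. Anari *et al.* [5] obtained the optimal ratio $\frac{e}{e-1}$ for additive valuations in large markets. Bei *et al.* [6] proved that a constant ratio exists for subadditive valuations. We do not improve these single-buyer results.

The closest work with several buyers is that of Wu *et al.* [7], which Liu *et al.* [8] continued for crowdsensing. In [7], every item has a public value, the buyers report budgets, and the total procured value is approximated within a constant. We take the budgets as public, but each buyer has a private combinatorial valuation and receives a guarantee of its own. Two-sided auctions for quasi-linear buyers, such as [9] and [10], have a different objective. To our knowledge, no earlier budget feasible double auction has an approximation guarantee for private submodular or subadditive valuations. Table I compares the settings.

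Our design borrows several ideas. Charging a buyer for its externality by withholding goods is the partial allocation method of Cole *et al.* [11], who have no sellers. Logarithmic objectives were used for the core of public goods with known costs in [12] and [13]. We also use Myerson's payments [14], pipage rounding [15], and Poisson relaxation in the spirit of [16]. We recall that a factor-two smoothing of subadditive functions appears in single-buyer work following [17], and we claim no novelty for Lemma 1. The new elements are the multilinear virtual cost, the bound on the users' rents, the truthful use of the crowd factor, and the matching lower bound.

**TABLE I. Comparison of mechanisms**

| Mechanism | Buyers | Valuations | Private data | Ratio |
|---|---|---|---|---|
| [1] | one | submodular | costs | tends to $\frac{2e}{e-1}$ as $\theta\to1$ |
| [4] | one | submodular | costs | $3.796$ |
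| [7] | many | public item values | costs, budgets | $O(1)$, total value |
| [11] | many, no sellers | homogeneous | valuations | $e$ |
| CFDA | many | subadditive | costs, valuations | $\Theta(1+(1-\theta)\ln K)$ |

## III. SYSTEM MODEL

### A. Auction Framework

A broker serves platforms $\mathcal K=\{1,\dots,K\}$ and users $\mathcal N=\{1,\dots,N\}$. Platform $j$ has a public budget $G_j>0$. We write $G_T=\sum_{j\in T}G_j$ and $G=G_{\mathcal K}$. User $n$ has a private cost $c_n\ge0$ and submits a bid $b_n\ge0$. We write $c(S)$ and $b(S)$ for sums over a set $S$.

The broker announces a cap $C\in(0,G]$ and considers only users whose cost is at most $C$. The choice $C=G$ excludes nobody who could be hired. We define
$$R=KC/G .$$

An *allocation* $A=(A_1,\dots,A_K)$ gives platform $j$ the data of the users in $A_j$. It requires hiring $S(A)=\bigcup_jA_j$. The family of permitted allocations is public, nonempty, and closed under shrinking any $A_j$. In a *shared* market, every allocation is permitted. In an *exclusive* market, the sets $A_j$ must be disjoint.

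The broker may hire users whose data it does not deliver. Only hired users are paid, and the utility of a hired user is its payment minus its cost. Platform $j$ is charged the fraction $G_j/G$ of the total payment. Its utility is the value of the data it receives, and it attaches no value to unspent budget.

### B. Quality of Sensing and Valuations

Platform $j$ has a private valuation $V_j:2^{\mathcal N}\to\mathbb R_{\ge0}$. It is monotone, $V_j(\emptyset)=0$, and $V_j(S\cup S')\le V_j(S)+V_j(S')$. Reports must belong to the same class. An example is the submodular valuation of [1],
$$V_j(S)=\sum_{k=1}^M\mu_{jk}f_k(S),\qquad f_k(S)=\ln\Big(1+\sum_{n\in S:\,\tau_k\in\Gamma_n}\frac1{q_n}\Big). \tag{1}$$
Here $\Gamma_n$ is the task set of user $n$, $q_n>0$ is its noise variance, and $\mu_{jk}\ge0$ is the weight of task $\tau_k$ for platform $j$.

A *random sample* of $S$ is obtained by drawing $t$ uniformly from $[0,1]$ and keeping each element independently with probability $t$. Let $\tilde V_j(S)$ be the expected value under $V_j$ of a random sample of $S$.

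**Lemma 1.** *The function $\tilde V_j$ is monotone and $\tilde V_j\ge V_j/2$. For every $S$, the differences $\tilde V_j(S)-\tilde V_j(S\setminus\{n\})$, $n\in S$, sum to at most $\tilde V_j(S)$, and each is at most $V_j(\{n\})/2$.*

*Proof.* See Appendix A. ∎

### C. Problem Formulation

We require three properties.

- **Truthfulness:** Whatever the others report, each user and each platform maximizes its expected utility by reporting truthfully.
- **Individual rationality:** Every hired user is always paid at least its bid.
- **Budget feasibility:** The total payment never exceeds $G$. Thus platform $j$ never pays more than $G_j$.

Our benchmark knows all private data and pays users only their costs. A lottery $\sigma$ over permitted allocations is *affordable* if every allocation in its support costs at most $G$ and hires only users with $c_n\le C$. Let $c(\sigma)$ be its expected cost and $V_j(\sigma)$ its expected value to platform $j$. Let $v_j$ be the expected value that platform $j$ receives from the mechanism under truthful reports.

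**Definition 1.** *A mechanism is $\rho$-approximate on a market if*
$$\sum_{j\in T}G_j\frac{V_j(\sigma)}{v_j}\le\rho\,G_T \tag{2}$$
*holds for $T=\mathcal K$ and every affordable $\sigma$. It is $\rho$-stable if (2) holds for every $T\subseteq\mathcal K$ and every affordable $\sigma$ with $c(\sigma)\le G_T$. We read $0/0$ as $0$.*

For $K=1$, this is the usual approximation ratio. In general, it is approximate proportional fairness. By the inequality of arithmetic and geometric means, it implies a $\rho$-approximation of the Nash welfare $\prod_jV_j(\sigma)^{G_j/G}$. Stability implies that no coalition can use its own budget to improve all of its members by a factor greater than $\rho$. In particular, each platform receives at least $1/\rho$ of what it could buy alone with full information.

## IV. BUDGET FEASIBLE DOUBLE AUCTION MECHANISM

We assume $C\le G/4$ until Theorem 4, which removes this restriction. We use the following form of Myerson's characterization [14].

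**Proposition 1.** *Fix all reports except the bid $t$ of one user. Let $r(t)$ be its probability of being hired and $m(t)$ its expected payment.*

- *If $r$ is nonincreasing, $r$ and $m$ vanish above $C$, and $m(t)=t\,r(t)+\int_t^Cr$ for $t\le C$, then truthful bidding is optimal.*
- *In any truthful and individually rational mechanism, $m(t)\ge t\,r(t)+\int_t^{t'}r$ for all $t'\ge t$.*

We first extend the crowd factor to several platforms. Let $V_j^{\max}$ be the largest value $V_j(\{n\})$ among the users with $c_n\le C$, or zero if there are none.

**Definition 2.** *The crowd factor $\theta$ is the largest $t\in[0,1]$ for which there are an affordable lottery $\sigma$ and a set $D\subseteq\mathcal K$ with*
$$G_D\le(1-t)G,\qquad V_j^{\max}\le(1-t)V_j(\sigma)\quad\text{for all }j\notin D .$$

The value $t=0$ always qualifies, and the maximum exists by compactness. For one platform and unrestricted allocations, $\theta$ is one minus the ratio of $V^{\max}$ to the optimal value. This is the definition in [1], with the optimum in place of the winner set.

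In the rest of this section, all quantities are computed from the reports.

**Winner selection.** Users with $b_n\le C$ are *eligible*. A *plan* is a lottery over permitted allocations that hire only eligible users, and $X$ is the set of plans. For an allocation $A$ with $S=S(A)$, define the virtual cost and its slope in $b_n$ by
$$\psi(A)=b(S)+\frac1G\sum_{\substack{n,n'\in S\\ n<n'}}b_nb_{n'},\qquad z_n(A)=\mathbf 1[n\in S]\Big(1+\frac{b(S\setminus\{n\})}G\Big).$$
We extend both to plans by expectation. The quadratic term discourages expensive sets, yet $\psi$ remains affine in each single bid.

Let $u_j(\pi)=\mathbb E_{A\sim\pi}\tilde V_j(A_j)$ and $w_j=G_j/3$. Platform $j$ is *active* if $u_j$ is not identically zero on $X$. Inactive platforms receive nothing and are left out of all sums that involve $u_j$. The broker chooses, with fixed tie-breaking, a maximizer $\pi^*\in X$ of
$$\Phi(\pi)=\sum_jw_j\ln u_j(\pi)-\psi(\pi). \tag{3}$$
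We write $u_j^*=u_j(\pi^*)>0$, $z_n^*=z_n(\pi^*)$, and $x_n=\Pr_{A\sim\pi^*}[n\in S(A)]$.

**Data delivery.** Let $\Phi_{-j}$ be (3) without the term of platform $j$. The externality of an active platform $j$ is
$$\xi_j=\frac{\max_{\pi\in X}\Phi_{-j}(\pi)-\Phi_{-j}(\pi^*)}{w_j}. \tag{4}$$
For every $j\in\mathcal K$, let $\theta_j$ be the crowd factor of the reported market after $V_j$ is replaced by the zero function. Define
$$s_j=\frac1{1+2(1-\theta_j)\ln(1+R)},\qquad s=\max_js_j,\qquad\alpha=\frac s{11}. \tag{5}$$

Three facts follow from Definition 2. First, $s_j$ does not depend on the report of platform $j$. Second, $\theta_j\ge\theta$. Third, $s$ is nonincreasing in each bid on $[0,C]$, since raising such a bid leaves every $V_j^{\max}$ unchanged and shrinks the set of affordable lotteries.

**Payment determination.** An eligible user will be hired with total probability $r_n=2\alpha z_n^*$. Let $r_n(t)$ be this quantity when its bid is changed to $t$, with $\alpha$ and $\pi^*$ both recomputed. Put
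$$m_n=b_nr_n+\int_{b_n}^Cr_n(t)\,dt,\qquad y_n=\frac{r_n-\alpha x_n}{1-\alpha},\qquad a_n=b_n+\frac{m_n-b_nr_n}{(1-\alpha)y_n}, \tag{6}$$
with $a_n=b_n$ if $r_n=0$. We need the following rounding procedure [15].

**Lemma 2.** *Given $y\in[0,1]^N$ and prices $a_n\ge0$, one can draw a set that contains each $n$ with probability $y_n$ and always has total price at most $\sum_na_ny_n+\max_na_n$.*

*Proof.* See Appendix B. ∎

---

**Algorithm 1: CFDA**

1. Reject all bids above $C$. Compute $\pi^*$ and the quantities in (4)–(6).
2. With probability $\alpha$, hold a *service round*. Draw $A\sim\pi^*$, hire $S(A)$, and pay each hired user its bid. Each active platform $j$ receives a random sample of $A_j$ with probability $e^{-\xi_j}s_j/s$, and nothing otherwise.
3. Otherwise, hold a *settlement round*. Draw a set of eligible users by Lemma 2 with the values in (6). Hire them at the prices $a_n$ and deliver nothing.

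---

The settlement round pays the users' rents. It also makes the hiring probability proportional to $sz_n^*$, which is monotone in the bid, whereas $x_n$ need not be.

As an example, take a shared market with budgets $3,3,18$ and $C=6$. There is one user, who bids $3$ and is valued by platforms 1 and 2 only.

- Up to a constant, $\Phi=2\ln x-3x$, where $x$ is the probability that the plan serves both platforms. Thus $x=2/3$.
- Without platform 1, the best probability would be $1/3$. This gives $e^{-\xi_1}=2/e$, and likewise for platform 2.
- We have $\theta_1=\theta_2=7/8$ and $\theta_3=3/4$, so $s\approx0.877$ and $\alpha\approx0.080$.
- Since $r(t)=4\alpha/t$ on $[3,6]$, a settlement round hires the user with probability about $0.058$ at the price $3+6\ln2$.

## V. MECHANISM ANALYSIS

### A. Properties of CFDA

Lemmas 3 and 5 use only the following two properties, so we can reuse them later.

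- **(P1)** $X$ is compact and convex, and each $u_j$ is nonnegative, continuous and concave. For each eligible $n$, we have $\psi=\psi_n^0+b_nz_n$, where $\psi_n^0$ and $z_n\ge0$ are linear on $X$ and do not depend on $b_n$.
- **(P2)** For each $\pi\in X$ and eligible $n$, there is $\pi^{-n}\in X$ with $z_n(\pi^{-n})=0$ and $\psi_n^0(\pi^{-n})=\psi_n^0(\pi)$. The losses $u_j(\pi)-u_j(\pi^{-n})$ are nonnegative, and their sum over $n$ is at most $u_j(\pi)$.

For CFDA, (P1) is immediate. For (P2), delete $n$ from every allocation and apply Lemma 1.

**Lemma 3.** *Assume (P1).*

*(a) For every $\pi\in X$,*
$$\sum_jw_j\frac{u_j(\pi)-u_j^*}{u_j^*}\le\psi(\pi)-\psi(\pi^*). \tag{7}$$

*(b) For every active $j$, we have $0\le\xi_j\le1$.*

*(c) Suppose that, under every report that makes it active, platform $j$ receives expected value $\lambda e^{-\xi_j}u_j(\pi^*)$. Here $u_j$ is formed from its true valuation, and $\lambda\ge0$ does not depend on its report. Then truthful reporting is optimal for $j$.*

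*Proof.* (a) By concavity, for $t\in[0,1)$,
$$\sum_jw_j\ln\big((1-t)u_j^*+tu_j(\pi)\big)-(1-t)\psi(\pi^*)-t\psi(\pi)\le\Phi\big((1-t)\pi^*+t\pi\big)\le\Phi(\pi^*).$$
Equality holds at $t=0$. Hence the derivative of the left side at $t=0$ is nonpositive, which is (7).

(b) Clearly $\xi_j\ge0$. By $\ln t\le t-1$ and (7), every $\pi\in X$ satisfies
$$\Phi_{-j}(\pi)-\Phi_{-j}(\pi^*)\le\sum_{i\ne j}w_i\frac{u_i(\pi)-u_i^*}{u_i^*}-\psi(\pi)+\psi(\pi^*)\le w_j\Big(1-\frac{u_j(\pi)}{u_j^*}\Big)\le w_j .$$

(c) If the true $u_j$ is identically zero, every report yields zero. A report that makes $j$ inactive also yields zero. Otherwise, a report that leads to the plan $\pi$ yields
$$\lambda\exp\Big(\frac{w_j\ln u_j(\pi)+\Phi_{-j}(\pi)-\max_X\Phi_{-j}}{w_j}\Big).$$
Neither $X$ nor $\Phi_{-j}$ depends on the report. The truthful report makes the broker maximize this expression over $X$. ∎

**Lemma 4.** *Every allocation $A$ in the support of $\pi^*$ satisfies $b(S(A))\le G$. Consequently, $x_n\le z_n^*\le2x_n$.*

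*Proof.* See Appendix C. ∎

Let $\zeta_n(t)$ be the value of $z_n^*$ when user $n$ bids $t\in[0,C]$. Define
$$P_n=b_nz_n^*+\int_{b_n}^C\zeta_n(t)\,dt,\qquad\delta_{nj}=1-\frac{u_j((\pi^*)^{-n})}{u_j^*}.$$
We call an active platform $j$ *safe* if $\delta_{nj}\le1/2$ for all $n$. The next lemma shows that only the other platforms can cause large rents.

**Lemma 5.** *Assume (P1) and (P2). Then $\zeta_n$ is nonincreasing. If $z_n^*\le\kappa$ for all $n$, then*
$$\sum_nP_n\le\sum_jw_j\Lambda_j,\qquad\Lambda_j=1+\ln(1+\kappa C/w_j).$$
*For any safe platforms, $\Lambda_j$ may be replaced by $2\ln2$.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *CFDA is well defined, truthful and individually rational.*

*Proof.* By Lemma 3(b), $e^{-\xi_j}s_j/s$ is a probability. By Lemma 4, $\alpha x_n\le r_n/2$ and $r_n\le4/11$. Hence
$$r_n/2\le(1-\alpha)y_n\le4/11, \tag{8}$$
and $y_n\in[0,1]$ because $\alpha\le1/11$.

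The function $r_n(t)$ is a constant times the product of two nonnegative nonincreasing functions, $s$ and $\zeta_n$. It is therefore nonincreasing. In particular, $r_n=0$ implies $m_n=0$.

An eligible user is hired with probability $\alpha x_n+(1-\alpha)y_n=r_n$. Its expected payment is $\alpha x_nb_n+(1-\alpha)y_na_n=m_n$. Proposition 1 gives truthfulness for the users. Individual rationality holds because $a_n\ge b_n$.

Under any report that makes it active, platform $j$ receives expected value
$$\alpha\cdot\frac{s_j}s\,e^{-\xi_j}u_j(\pi^*)=\frac{s_j}{11}\,e^{-\xi_j}u_j(\pi^*), \tag{9}$$
where $u_j$ is formed from its true valuation. Since $s_j$ does not depend on its report, Lemma 3(c) applies. ∎

### B. Crowd Factor

We now show that the factor $s$ suffices to pay all rents. The next two lemmas concern the reported market, so they hold whether or not the reports are truthful.

**Lemma 6.** *Every affordable $\sigma$ satisfies $\sum_jG_jV_j(\sigma)/u_j^*\le11G$. In a shared market, if also $c(\sigma)\le G_T$, then $\sum_{j\in T}G_jV_j(\sigma)/u_j^*\le17G_T$.*

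*Proof.* By Lemma 1, $G_jV_j(\sigma)\le6w_ju_j(\sigma)$. An allocation of cost at most $G$ has virtual cost at most $3G/2$. Thus (7) gives
$$\sum_jw_j\frac{u_j(\sigma)}{u_j^*}\le\frac G3+\frac{3G}2=\frac{11G}6 .$$

In a shared market, draw $A\sim\pi^*$ and $A'\sim\sigma$ independently, and let $\pi$ be the law of their componentwise union. Then $u_j(\pi)\ge\max\{u_j^*,u_j(\sigma)\}$ for all $j$. Write $S=S(A)$ and $S'=S(A')$. By Lemma 4, taking the union raises the virtual cost of $A$ by at most
$$b(S')\Big(1+\frac{b(S)}G+\frac{b(S')}{2G}\Big)\le\frac52\,b(S').$$
We apply (7) and drop the nonnegative terms with $j\notin T$. This gives $\sum_{j\in T}w_ju_j(\sigma)/u_j^*\le G_T/3+5G_T/2=17G_T/6$. ∎

**Lemma 7.** *We have $s\sum_nP_n\le5G/2$.*

*Proof.* Choose $i$ with $s_i=s$, and put $\varepsilon=1-\theta_i$. Let $\sigma$ and $D$ witness $\theta_i$ in Definition 2. Let $E$ be the set of active platforms $j\ne i$ with $u_j^*<V_j^{\max}$. By Lemma 1, $\delta_{nj}\le V_j^{\max}/(2u_j^*)$. Hence every active platform outside $E\cup\{i\}$ is safe.

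For $j\in E\setminus D$, we have $u_j^*<V_j^{\max}\le\varepsilon V_j(\sigma)$. Lemma 6 then gives
$$G_{E\setminus D}\le\varepsilon\sum_jG_j\frac{V_j(\sigma)}{u_j^*}\le11\varepsilon G .$$
Since $G_D\le\varepsilon G$, we obtain $w_E:=\sum_{j\in E}w_j\le4\varepsilon G$.

We apply Lemma 5 with $\kappa=2$. Using $1\le2\ln2$ and $w_i\ln(1+2C/w_i)\le2C\le G/2$, we get
$$\sum_nP_n\le\frac{2\ln2}3G+\frac G2+\sum_{j\in E}w_j\ln\Big(1+\frac{2C}{w_j}\Big).$$
If $E$ is nonempty, then $\varepsilon>0$. By Jensen's inequality and $|E|C\le RG$, the last sum is at most $w_E\ln(1+2RG/w_E)$. This expression increases with $w_E$, so it is at most
$$4\varepsilon G\ln\Big(1+\frac R{2\varepsilon}\Big)\le4\varepsilon G\Big(\ln(1+R)+\ln\frac1\varepsilon\Big)\le4\varepsilon G\ln(1+R)+\frac{4G}e .$$
Finally, $\frac{2\ln2}3+\frac12+\frac4e<\frac52$. Therefore $\sum_nP_n\le\frac52G\big(1+2\varepsilon\ln(1+R)\big)=5G/(2s)$. ∎

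**Theorem 2.** *CFDA is budget feasible.*

*Proof.* A service round pays at most $G$ by Lemma 4.

Consider a settlement round. Since $s$ is nonincreasing in $b_n$, we have $m_n\le\frac2{11}sP_n$. By Lemma 7,
$$\sum_ny_na_n\le\frac{\sum_nm_n}{1-\alpha}\le\frac{11}{10}\cdot\frac2{11}\cdot\frac{5G}2=\frac G2 .$$
Monotonicity of $r_n(t)$ gives $m_n-b_nr_n\le(C-b_n)r_n$. Together with (8), this yields $a_n\le2C\le G/2$. By Lemma 2, the total payment is at most $G$. ∎

### C. Approximation Ratio Analysis

**Theorem 3.** *Let $C\le G/4$. On a market with crowd factor $\theta$, CFDA is $\rho$-approximate with*
$$\rho=187e\big(1+2(1-\theta)\ln(1+R)\big).$$
*If the market is shared, CFDA is also $\rho$-stable.*

*Proof.* By Lemma 1, an inactive platform has $V_j(\sigma)=0$ for every affordable $\sigma$. For an active platform, (9), Lemma 3(b) and $\theta_j\ge\theta$ give
$$v_j\ge\frac{u_j^*}{11e\big(1+2(1-\theta)\ln(1+R)\big)}.$$
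Both claims now follow from Lemma 6. ∎

For $C>G/4$, we extend CFDA as follows. With probability $1/2$, we run Algorithm 1 with the cap $G/4$. Otherwise, we run a *single-user auction*.

In the single-user auction, users with $b_n\le C$ are eligible, and $X$ consists of the lotteries over permitted allocations that hire at most one eligible user. We set $u_j(\pi)=\mathbb E V_j(A_j)$, $w_j=G_j$ and $\psi=0$, and compute (3) and (4). We draw $A\sim\pi^*$ and pay $C$ to the hired user, if there is one. Each active platform receives $A_j$ with probability $e^{-\xi_j}$.

**Theorem 4.** *For $G/4<C\le G$, the extended CFDA is truthful, individually rational and budget feasible. It is $\rho$-approximate, and $\rho$-stable in shared markets, with*
$$\rho=382e\big(1+12(1-\theta)\ln(1+R)\big).$$

*Proof.* In the single-user auction, a bid only accepts or declines the price $C$. This auction is truthful for the platforms by Lemma 3(c), and it is clearly individually rational and budget feasible. The mixture inherits the three properties.

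Call a user *expensive* if its cost exceeds $G/4$. Let $\theta'$ be the crowd factor under the cap $G/4$, and let $\varepsilon=1-\theta$. We claim that $1-\theta'\le6\varepsilon$. This is trivial if $\varepsilon\ge1/6$.

Otherwise, take a lottery $\sigma$ and a set $D$ that witness $\theta$. Each allocation in the support of $\sigma$ has at most three expensive users. For $j\notin D$, deleting them loses at most $3V_j^{\max}\le V_j(\sigma)/2$. The resulting lottery and $D$ show that $1-\theta'\le2\varepsilon$, which proves the claim.

Now fix $T$ and $\sigma$ as in Definition 1. Let $\sigma'$ and $\sigma''$ be the restrictions of $\sigma$ to the non-expensive and the expensive users. Let $v_j'$ and $v_j''$ be the values from the two branches. Then $V_j(\sigma)\le V_j(\sigma')+V_j(\sigma'')$ and $v_j=(v_j'+v_j'')/2$. Theorem 3 gives
$$\sum_{j\in T}G_j\frac{V_j(\sigma')}{v_j'}\le187e\big(1+12\varepsilon\ln(1+R)\big)G_T .$$

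In the single-user auction, take any $A$ in the support of $\sigma$ and any expensive $n\in S(A)$. Then (7) gives $\sum_jG_jV_j(A_j\cap\{n\})/u_j^*\le G\le4c_n$. We sum over these users, use subadditivity and $v_j''\ge u_j^*/e$, and average over $A$. This yields
$$\sum_{j\in T}G_j\frac{V_j(\sigma'')}{v_j''}\le4e\,c(\sigma)\le4eG_T .$$
Adding the two bounds and doubling proves the theorem. ∎

## VI. PERFORMANCE EVALUATION

Our evaluation is analytical. We first compare CFDA with all other mechanisms, and then specialize the design to the valuation (1).

### A. Lower Bound

**Theorem 5.** *Fix $K$, $R\in(0,K]$ and $\theta_0\in[0,1)$, and let the market be shared or exclusive. There are equal budgets and public additive valuations with the following property. Every mechanism that is truthful for the users, individually rational, and budget feasible in expectation has ratio at least*
$$\max\Big\{1,\ \frac{(1-\theta_0)\ln R}{128}\Big\}$$
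*on some cost profile in $[0,C]^N$ with crowd factor at least $\theta_0$.*

*Proof.* Let $G_j=1$, so that $G=K$ and $C=R$. Put $\varepsilon=1-\theta_0$. Each user will have value one for a single platform and value zero for the others. A *thick* platform has $\lceil1/\varepsilon\rceil$ users of cost zero. If all platforms are thick, the crowd factor is at least $\theta_0$ and the ratio is at least one. We may therefore assume $\varepsilon\ln R>128$.

Put $L=\lfloor\varepsilon K\rfloor$ and $a=R^{1/4}$. Since $K\ge R>e^{128}$, we have
$$L\ge\varepsilon K/2,\qquad L\ge8a^2,\qquad La\ge2K .$$
Each platform $j\le L$ values only one user, also called $j$. The other platforms are thick. Taking $D=\{1,\dots,L\}$ shows that the crowd factor is at least $\theta_0$, whatever the costs of these $L$ users are.

Draw these costs independently from $[a,a^2]$ with distribution function $F(c)=\ln(c/a)/\ln a$. Let $r_j$ be the probability that user $j$ is hired on a given profile, so that $v_j\le r_j$. By Proposition 1 and a change in the order of integration, its expected payment is at least
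$$\mathbb E\Big[\Big(c_j+\frac{F(c_j)}{F'(c_j)}\Big)r_j\Big]\ge\mathbb E\big[c_jr_j\ln(c_j/a)\big].$$
Let $H=\{j\le L:c_j\ge a^{3/2}\}$. Then $\mathbb E|H|=L/2$, and budget feasibility gives $\mathbb E\sum_{j\in H}c_jr_j\le2K/\ln a$. Hence some profile satisfies
$$\sum_{j\in H}\Big(1-\frac{L\ln a}{8K}\,c_jr_j\Big)\ge\frac L4 .$$
Fix this profile, and let $T$ index the positive terms. Then $|T|\ge L/4$, and $c_jv_j<8K/(L\ln a)$ for all $j\in T$.

For $j\in T$, put $y_j=K/(2|T|c_j)$, which is at most $2K/(La)\le1$. Lemma 2 gives a lottery $\sigma$ that assigns user $j$ to platform $j$ with probability $y_j$. It always costs at most $K/2+a^2\le K$, so it is affordable. Finally,
$$\sum_{j\in T}\frac{V_j(\sigma)}{v_j}\ge\frac{L\ln a}{16}\ge\frac{\varepsilon\ln R}{128}\,G. \qquad ∎$$

Theorems 1–5 together give our main result.

**Corollary 1.** *Consider shared or exclusive markets with $K$ value-maximizing platforms, public pooled budgets, private monotone subadditive valuations, and crowd factor at least $\theta<1$. The best worst-case ratio of a truthful, individually rational and budget feasible double auction is*
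$$\Theta\big(1+(1-\theta)\ln(1+R)\big).$$
*Without a restriction on costs, it is $\Theta(1+(1-\theta)\ln K)$. One mechanism attains this order for all $\theta$.*

### B. A Mechanism for Quality of Sensing

Consider a shared market with the valuations (1) and $C<G$. The qualities and task sets are public, and the weights $\mu_{jk}$ are private. We let the broker deliver or withhold each task separately. Let $\beta\in(0,1)$ be the unique solution of
$$\beta\big(1+\ln(1+R/\beta)\big)=1-C/G .$$

**Theorem 6.** *In this setting, there is a truthful, individually rational and budget feasible mechanism that is $\rho$-stable with*
$$\rho=e\Big(\frac e{e-1}+\frac1\beta\Big).$$
*It solves at most $K+N+1$ concave programs in at most $N$ variables, and its rounding evaluates $O(NM)$ one-dimensional integrals. These computations are assumed to be exact. As $R\to0$, we have $\rho\to\frac{e(2e-1)}{e-1}$.*

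*Proof. Plans.* Let $d\nu=e^{-t}dt/t$ on $(0,\infty)$. Let $p_{nk}(t)=1-e^{-t/q_n}$ if $\tau_k\in\Gamma_n$, and $p_{nk}(t)=0$ otherwise. The identity $\ln(1+a)=\int(1-e^{-ta})\,d\nu$ gives $f_k(S)=\int\big(1-\prod_{n\in S}(1-p_{nk})\big)d\nu$.

Let $X$ be the unit cube indexed by the eligible users, and define
$$F_k(x)=\int\big(1-e^{-\sum_nx_np_{nk}}\big)d\nu,\qquad\bar F_k(x)=\int\Big(1-\prod_n(1-x_np_{nk})\Big)d\nu .$$
Then $F_k\le\bar F_k$, and $\bar F_k$ agrees with $f_k$ at the vertices of the cube.

Set $u_j=\sum_k\mu_{jk}F_k$, $\psi(x)=\sum_nb_nx_n$, $z_n(x)=x_n$ and $w_j=\beta G_j$. Property (P1) is clear. For (P2), set coordinate $n$ to zero. The function $h(Y)=1-e^{-Y}$ is concave with $h(0)=0$. Thus $h(Y)-h(Y-Y_n)\le h(Y)Y_n/Y$ whenever $Y=\sum_nY_n>0$ with all $Y_n\ge0$. Summing over $n$ and integrating proves (P2). Let $x^*$ maximize (3).

*Payments.* Draw the winners by Lemma 2, with probabilities $x_n^*$ and prices $P_n/x_n^*\in[b_n,C]$. Users with $x_n^*=0$ have $P_n=0$ and are ignored. Lemma 5 and Proposition 1 give truthfulness for the users, and individual rationality is immediate. By Lemma 5 with $\kappa=1$ and Jensen's inequality,
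$$\sum_nP_n\le\beta G\big(1+\ln(1+R/\beta)\big)=G-C .$$
Thus the total payment is at most $G$.

*Delivery.* Start with $\eta_k=F_k(x^*)/\bar F_k(x^*)$. Whenever the procedure in Appendix B moves from $y$ to a random point $y'$, multiply $\eta_k$ by $\bar F_k(y)/\mathbb E\bar F_k(y')$, reading $0/0$ as $0$.

The function $\bar F_k$ is multilinear with nonpositive mixed derivatives. It is therefore convex along each direction used in the rounding, and every multiplier is at most one. By construction, $\eta_k\bar F_k(y)$ is a martingale. Hence the final winner set $S$ satisfies $\mathbb E[\eta_kf_k(S)]=F_k(x^*)$.

Deliver task $\tau_k$ to each active platform $j$ with probability $e^{-\xi_j}\eta_k$. Its expected value is $e^{-\xi_j}u_j(x^*)$, with $u_j$ formed from its true weights. Lemma 3(c) gives truthfulness for the platforms.

*Ratio.* Let $\gamma=e/(e-1)$. For a set $O$ of eligible users, let $O'=\{n\in O:x_n^*<1\}$. Fix $k$ and $t$, and put $Y=\sum_nx_n^*p_{nk}$ and $Z=\sum_{n\in O'}p_{nk}$. We claim that
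$$1-\prod_{n\in O}(1-p_{nk})\le\gamma(1-e^{-Y})+e^{-Y}Z .$$
If $Y\ge1$, the right side is at least one. If $Y<1$, the product over $O\setminus O'$ is at least $1-Y$, and the product over $O'$ is at least $\max\{0,1-Z\}$. The left side is then at most $Y+(1-Y)Z$. The claim follows from $Y\le\gamma(1-e^{-Y})$ and $1-Y\le e^{-Y}$.

Integrating and summing over the tasks gives
$$V_j(O)\le\gamma u_j^*+\sum_{n\in O'}\partial_nu_j(x^*).$$
Optimality of $x^*$ gives $\sum_jw_j\partial_nu_j(x^*)/u_j^*\le b_n$ whenever $x_n^*<1$, and all these derivatives are nonnegative. Hence, for an affordable $\sigma$ with $c(\sigma)\le G_T$,
$$\sum_{j\in T}w_j\frac{V_j(\sigma)}{u_j^*}\le\gamma\beta G_T+G_T .$$
Dividing by $\beta$ and using $v_j\ge u_j^*/e$ proves stability. As $R\to0$, we have $C/G\to0$ and $\beta\to1$.

*Computation.* One program gives $x^*$, and one per platform gives $\xi_j$. By (10) in Appendix D, one per user gives $P_n$. The rounding takes at most $N$ steps. ∎

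## VII. CONCLUSION

We studied budget feasible double auctions for platforms with private subadditive valuations and public pooled budgets. Against affordable lotteries, the optimal proportional fairness ratio is $\Theta(1+(1-\theta)\ln K)$. The crowd factor of [1] thus determines whether a constant ratio is possible as the number of platforms grows, and it can be computed from the reports without harming truthfulness.

Several questions remain. We did not optimize the constants, and we do not know the exact ratio as $\theta\to1$. Our lower bound uses a randomized benchmark, so a constant ratio against deterministic allocations may be possible in every market. Private budgets and unknown qualities are also outside our results.

## APPENDIX

### A. Proof of Lemma 1

Monotonicity is inherited from $V_j$. Let $S_t$ keep each element of $S$ independently with probability $t$, and put $g(t)=\mathbb EV_j(S_t)$. The complement of $S_t$ in $S$ is distributed as $S_{1-t}$, so subadditivity gives $g(t)+g(1-t)\ge V_j(S)$. Integrating over $t$ gives $\tilde V_j(S)\ge V_j(S)/2$.

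For $n\in S$, put $g_n(t)=\mathbb E[V_j(S_t\cup\{n\})-V_j(S_t\setminus\{n\})]$. Then $0\le g_n\le V_j(\{n\})$ and $g'=\sum_ng_n$. Moreover,
$$\tilde V_j(S)-\tilde V_j(S\setminus\{n\})=\int_0^1t\,g_n(t)\,dt\le V_j(\{n\})/2 .$$
The sum of these differences is $\int_0^1tg'(t)\,dt=V_j(S)-\tilde V_j(S)\le\tilde V_j(S)$. ∎

### B. Proof of Lemma 2

Suppose that two coordinates $n,n'$ are fractional and have positive prices. Consider the line through $y$ with direction $a_{n'}\mathbf e_n-a_n\mathbf e_{n'}$. Move to one of the two endpoints of its intersection with the cube, with probabilities that preserve the mean. This keeps $\sum_na_ny_n$ fixed and makes at least one more coordinate integral.

When no such pair remains, round the fractional coordinates one at a time, again preserving the mean. At most one of them has a positive price, so the total price rises by at most $\max_na_n$. ∎

### C. Proof of Lemma 4

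For a permitted allocation $A$ of eligible users, put $U(A)=\sum_jw_j\tilde V_j(A_j)/u_j^*$. Let $W\le G/3$ be the total weight of the active platforms. By (7),
$$U(A)-\psi(A)\le W-\psi(\pi^*).$$
The expectation of the left side under $\pi^*$ equals the right side. Hence equality holds on the support of $\pi^*$.

Fix $A$ in the support, with $S=S(A)$, and let $A^{-n}$ be $A$ with user $n$ deleted. Then $U(A)-U(A^{-n})\ge b_nz_n(A)$. Let $Q$ be the sum of $b_nb_{n'}$ over the pairs $n<n'$ in $S$. Summing over $n\in S$ and applying Lemma 1 gives
$$U(A)\ge\sum_{n\in S}b_nz_n(A)=\psi(A)+Q/G .$$
Therefore $Q/G\le W\le G/3$. On the other hand, $2Q\ge b(S)(b(S)-C)$. If $b(S)>G$, then $2Q>3G^2/4$, which contradicts $2Q\le2G^2/3$. Thus $b(S)\le G$, and $1\le z_n(A)\le2$ for all $n\in S$. ∎

### D. Proof of Lemma 5

Fix an eligible user $n$, and let $\phi(t)$ be the maximum of $\Phi$ when it bids $t\in[0,C]$. The set $X$ and the active platforms do not depend on $t$. Thus $\phi$ is a maximum of affine functions, and $-\zeta_n(t)$ is a subgradient at $t$. It follows that $\zeta_n$ is nonincreasing and
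$$P_n=b_nz_n^*+\phi(b_n)-\phi(C). \tag{10}$$

For $y\in[0,1]$, evaluate the plan $y\pi^*+(1-y)(\pi^*)^{-n}$ at the bid $C$. Its virtual cost is $\psi_n^0(\pi^*)+yCz_n^*$. By concavity, it gives platform $j$ at least $u_j^*(1-(1-y)\delta_{nj})$. This bounds $\phi(C)$ from below, and (10) yields
$$P_n\le y\kappa C-\sum_jw_j\ln\big(1-(1-y)\delta_{nj}\big).$$
Choose any numbers $y_j\in[0,1]$, and take $y=\max_jy_j\le\sum_jy_j$. Each logarithm increases with $y$. With $\ell_j=\kappa C/w_j$, we obtain
$$P_n\le\sum_jw_j\Big[y_j\ell_j-\ln\big(1-(1-y_j)\delta_{nj}\big)\Big].$$

We bound each bracket, writing $\delta=\delta_{nj}$ and $\ell=\ell_j$. The function $-\ln(1-\delta)/\delta$ is increasing on $(0,1)$.

- If $\delta\le\ell/(1+\ell)$, take $y_j=0$. The bracket is at most $\delta(1+1/\ell)\ln(1+\ell)\le\delta\Lambda_j$.
- If $\delta>\ell/(1+\ell)$, take $y_j=1/(1+\ell)$. Then $y_j\ell<\delta$. Concavity of the logarithm gives $-\ln(1-\delta+\delta y_j)\le\delta\ln(1+\ell)$. The bracket is again at most $\delta\Lambda_j$.
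- If $j$ is safe, we may instead take $y_j=0$. The bracket is then at most $2\delta\ln2$.

By (P2), $\sum_n\delta_{nj}\le1$ for every $j$. Summing over $n$ completes the proof. ∎
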